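\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\olam}{\overline{\lambda}}
\newcommand{\ulam}{\underline{\lambda}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sp}{Sp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Approximating joint eigenvalue ranges of symmetric band interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a fully polynomial approximation scheme for all eigenvalue ranges of symmetric interval matrices of bounded bandwidth or treewidth. Nothing is assumed about eigenvectors or about separation of the ranges. For matrices of size $n$, treewidth $w$ and norm at most one, the joint range of any $r$ eigenvalues is approximated within $\eps$ in $(n/\eps)^{O(rw^2)}$ operations. Under the exponential time hypothesis, the order $rw^2$ of the exponent is optimal, already for bandwidth $w$, whenever $r\geq3$ or $w\geq5$. We also show that deciding whether three eigenvalues of a tridiagonal interval matrix can simultaneously lie in given intervals is NP-hard. Finally, unless $\mathrm{P}=\mathrm{NP}$, a minor-closed class of sparsity patterns admits an approximation scheme if and only if its treewidth is bounded.
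\end{abstract}

\section{Introduction}

Let $\iA=[\underline{A},\overline{A}]$ be a symmetric interval matrix of size $n$, understood as the set of symmetric matrices lying entrywise between $\underline{A}$ and $\overline{A}$. Order the eigenvalues as $\lambda_1(A)\geq\dots\geq\lambda_n(A)$. For a tuple of indices $K=(k_1,\dots,k_r)$, the \emph{joint range} is
$$
\Lambda_K(\iA)\coloneqq\{(\lambda_{k_1}(A),\dots,\lambda_{k_r}(A));\ A\in\iA\}\subseteq\R^r.
$$
For $r=1$ these are the usual eigenvalue sets $[\ulam_k,\olam_k]$. Larger $r$ is needed to bound a spectral gap, or to decide whether one matrix can have several prescribed eigenvalues.

The \emph{pattern} of $\iA$ is the graph on $\{1,\dots,n\}$ whose edges are the off-diagonal entries that are not identically zero. We say that $\iA$ has \emph{bandwidth} $w$ if $|i-j|\leq w$ for every edge $ij$. Thus $w=1$ means tridiagonal. A pattern of bandwidth $w$ has treewidth at most $w$.

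Hertz \cite{Her} expressed $\olam_1$ and $\ulam_n$ by exponentially many real matrices. These values are NP-hard to compute and to approximate closely \cite{Hla15,Roh}. Hlad\'{\i}k, Daney and Tsigaridas \cite{HDT} described the boundary points of the union of the eigenvalue sets, which leaves out the end-points hidden by overlaps. In the tridiagonal case, Commer\c{c}on \cite{Com} obtained exact bounds from Sturm sequences and Jian \cite{Jia} treated the extremal sets. Our starting point is the note of Hlad\'{\i}k \cite{Hla17}, who found all the sets, together with matrices attaining their end-points, in time $O(n^3)$ provided the eigenvectors are sign invariant. Other problems on tridiagonal interval matrices are discussed in \cite{CS,HlaSur}. For polynomial optimization, bounded treewidth helps in approximation \cite{BM}, although the exact problem stays hard \cite{DK}. Such methods apply to the equation $Ax=\lambda x$, but this equation does not determine the index of $\lambda$. We know of no published approximation scheme for the intermediate eigenvalue sets of pentadiagonal interval matrices, nor for joint ranges of tridiagonal ones.

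We determine how far a reduction to polynomially many real matrices extends once an error $\eps$ is allowed. Scale $\iA$ so that its members have spectral norm at most one.
\begin{itemize}
\item
For bandwidth $w$, all $2n$ end-points are approximated within $\eps$ in $n(w/\eps)^{O(w^2)}$ operations (Theorem~\ref{thmBand}).
\item
For treewidth $w$, the joint range of $r$ eigenvalues is approximated within $\eps$ in $(n/\eps)^{O(w^2\min\{r,1/\eps\})}$ operations (Theorem~\ref{thmGen}). For fixed $w$ and $\eps$, this is polynomial even for the whole spectrum.
\item
Under the exponential time hypothesis, the exponent of $1/\eps$ must be of order $rw^2$ when $r\geq3$ or $w\geq5$ (Theorem~\ref{thmLow}). The exact problem for three eigenvalues is NP-hard for tridiagonal matrices with intervals only on the diagonal.
\item
For planar patterns, approximating $\olam_k$ within a certain constant is NP-hard (Theorem~\ref{thmPlanar}). Hence, unless $\mathrm{P}=\mathrm{NP}$, bounded treewidth is the exact limit of approximation schemes among minor-closed classes.
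\end{itemize}

The algorithms combine the backward stability of Sturm counts \cite{Kah}, elimination along a tree \cite{DR,FHT}, and rounding of the states of a dynamic program \cite{IK}. The lower bound rests on the fact that the transfer matrices of one band matrix can be prescribed independently at $r$ suitable points of the spectrum.

\section{Preliminaries}

The data are rational, $1\leq w<n$ and $0<\eps\leq\frac12$. We write $\|\cdot\|$ for the spectral norm and assume $\|A\|\leq1$ for all $A\in\iA$. Operations are arithmetic operations and comparisons on numbers of polynomial size.

Let $N(A,\mu)$ be the number of eigenvalues of $A$ greater than $\mu$. We use Weyl's inequality $|\lambda_k(A+E)-\lambda_k(A)|\leq\|E\|$. We also use the fact that the inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal submatrix and of its Schur complement; see \cite{HJ}.

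An \emph{$\eps$-sample} for $K$ is a finite list of matrices from $\iA$ such that each $A\in\iA$ has a listed $A'$ with $|\lambda_k(A)-\lambda_k(A')|\leq\eps$ for all $k$ in $K$. Such a list solves the following \emph{location problem}: given $\iA$, $K$, $\eps$ and $y\in\mathbb{Q}^r$, distinguish whether the distance of $y$ from $\Lambda_K(\iA)$ in the maximum norm is at most $\eps$ or at least $4\eps$.

Put $\delta\coloneqq1/\lceil4/\eps\rceil$ and $\mathcal{G}\coloneqq\delta\Z\cap[-2,2]$. For $\eta>0$, let $\iA_\eta$ consist of those $A\in\iA$ for which $A-\underline{A}$ has entries in $\eta\Z$. Each entry then takes at most $2/\eta+1$ values, and every member of $\iA$ is entrywise within $\eta$ of a member of $\iA_\eta$.

\section{Band case}

Suppose that $\iA$ has bandwidth $w$. Split the indices into consecutive groups of size $w$, the last one possibly smaller, so that $\iA$ is block tridiagonal. Put $\eta\coloneqq\delta/(4w)$.

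For $\mu\in\mathcal{G}$ we define a layered graph. The nodes of layer $i$ are the symmetric matrices $D$ of the size of the $i$th block whose entries lie in $\eta\Z$ and whose eigenvalues have moduli in $[\delta/4,6/\delta]$. The weight of $D$ is $N(D,0)$. There is an arc from $D'$ in layer $i-1$ to $D$ in layer $i$ if
\begin{align}\label{eqArc}
\|A_{ii}-\mu I-A_{i,i-1}(D')^{-1}A_{i,i-1}^T-D\|\leq\delta
\end{align}
for some blocks $A_{ii},A_{i,i-1}$ allowed in $\iA_\eta$. We store one such choice with the arc. Layer $0$ is a single source, and for $i=1$ the term with $D'$ is omitted. Different layers use different entries, so a path from the source to the last layer determines a matrix in $\iA_\eta$.

\begin{algorithm}[t]
\caption{Approximation of $\olam_1,\dots,\olam_n$ for a band matrix.\label{algBand}}
\begin{algorithmic}[1]
\FOR{$\mu\in\mathcal{G}$}
\STATE find a path of maximum weight $c(\mu)$ from the source to the last layer
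\STATE let $A^\mu\in\iA$ be the matrix stored along this path
\ENDFOR
\STATE for $k=1,\dots,n$ let $\mu(k)$ be the largest $\mu\in\mathcal{G}$ with $c(\mu)\geq k$
\RETURN the numbers $\mu(k)$ and the matrices $A^\mu$, $\mu\in\mathcal{G}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmBand}
For bandwidth $w$, Algorithm~\ref{algBand} takes $n(w/\eps)^{O(w^2)}$ operations, and for every $k$,
$$
\mu(k)-\delta<\lambda_k(A^{\mu(k)})\leq\olam_k\leq\mu(k)+3\delta.
$$
In particular, $\olam_k$ is enclosed in an interval of length at most $\eps$.
\end{theorem}

\begin{proof}
Suppose that the blocks of $A\in\iA_\eta$ satisfy \eqref{eqArc} along a path $D_1,D_2,\dots$. Then the $D_i$ are the exact block pivots of $A-\mu I+E$, where $E$ is block diagonal and $\|E\|\leq\delta$. The weight of the path is therefore $N(A+E,\mu)$. So $c(\mu)\geq k$ implies $\lambda_k(A^\mu)>\mu-\delta$.

Every $A\in\iA_\eta$ has such a path. Indeed, given $D_{i-1}$, the matrix $A_{ii}-\mu I-A_{i,i-1}D_{i-1}^{-1}A_{i,i-1}^T$ has norm at most $3+4/\delta$. Move each of its eigenvalues lying in $(-\delta/2,\delta/2)$ to a nearest end of this interval, and then round the entries to $\eta\Z$. The two changes have norms at most $\delta/2$ and $\delta/8$, so the result is an admissible node $D_i$.

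Each member of $\iA$ is within $(2w+1)\eta\leq\delta$ of $\iA_\eta$ in norm. Hence $\olam_k>\mu+2\delta$ implies $c(\mu)\geq k$. Taking $\mu=-2$ shows that $\mu(k)$ exists. Since $\mu(k)<1+\delta$, we may also take $\mu=\mu(k)+\delta$, which gives the upper bound. The numbers of nodes in a layer and of choices in \eqref{eqArc} are $(w/\eps)^{O(w^2)}$, and a heaviest path is found layer by layer.
\end{proof}

The lower end-points are obtained by running the algorithm on $-\iA$.

\section{General case}

Suppose now that the pattern has treewidth at most $w$. Equivalently, its vertices can be arranged in a rooted tree with two properties. First, every edge of the pattern joins a vertex to one of its ancestors. Second, if $D_v$ denotes the set consisting of $v$ and its descendants, then the set $B_v$ of vertices outside $D_v$ with a neighbour in $D_v$ has at most $w$ elements. Such a tree can be found in time $n^{O(w)}$ \cite{ACP}. Notice that $B_u\subseteq\{v\}\cup B_v$ for each child $u$ of $v$.

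Fix thresholds $\mu_1,\dots,\mu_q\in\mathcal{G}$. We call $c\in\{0,\dots,n\}^q$ a \emph{count vector} of $A$ if
$$
N(A,\mu_j+\delta)\leq c_j\leq N(A,\mu_j-\delta),\quad j=1,\dots,q.
$$

\begin{proposition}\label{propCount}
In $(n/\eps)^{O(qw^2)}$ operations one can list matrices from $\iA$ such that every $A\in\iA$ shares a count vector with a listed matrix.
\end{proposition}

\begin{proof}
Put $\rho\coloneqq\delta/(6n^2)$ and $\eta\coloneqq\rho/(2n^2)$. For $A'\in\iA_\eta$ and a shift $\sigma$, consider the following rounded elimination from the leaves to the root. At a vertex $v$, form a matrix $F_v$ indexed by $\{v\}\cup B_v$. It has the entries of $A'-\sigma I$ in row and column $v$ and zeros elsewhere, and to this we add the matrices $S_u$ of all children $u$, padded with zeros. The pivot is $(F_v)_{vv}$, and $S_v$ is its Schur complement in $F_v$, rounded entrywise to $\eta\Z$. We call the run \emph{regular} if no pivot vanishes and all entries of all $S_v$ have moduli at most $9/\rho$.

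Let $E_v$ be the rounding error at $v$, padded to size $n$. Any sum of these errors has norm at most $n^2\eta=\rho/2$. The matrix $E_v$ affects only rows and columns eliminated after $v$. So the pivots of a regular run are the exact pivots of $A'-\sigma I+\sum_vE_v$, and
\begin{align}\label{eqPiv}
\text{the number of positive pivots is } \textstyle N(A'+\sum_vE_v,\sigma).
\end{align}

We claim that for every $A'$ and $j$, some shift in
$$
\Sigma_j\coloneqq\{\mu_j+3i\rho;\ i=0,\dots,n^2\}\subseteq[\mu_j,\mu_j+\delta/2]
$$
gives a regular run. The principal submatrices $A'[D_v]$ have at most $n^2$ eigenvalues in total, so some $\sigma\in\Sigma_j$ is at distance at least $\rho$ from all of them. Suppose the run has reached $v$. Let $E$ be the sum of $E_u$ over the proper descendants of $v$, and let $C\coloneqq A'-\sigma I+E$. Then $C[D_v]$ is nonsingular and $\|C[D_v]^{-1}\|\leq2/\rho$. Its determinant is the product of the pivots in $D_v$, so the pivot at $v$ is nonzero. Moreover,
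$$
S_v=(E+E_v)[B_v]-C[B_v,D_v]\,C[D_v]^{-1}\,C[D_v,B_v].
$$
As $\|C[B_v,D_v]\|\leq2$, we get $\|S_v\|\leq\rho/2+8/\rho\leq9/\rho$. This proves the claim.

For each $(\sigma_1,\dots,\sigma_q)\in\Sigma_1\times\dots\times\Sigma_q$ we follow the $q$ runs simultaneously, for all $A'\in\iA_\eta$ at once. A state at $v$ consists of the $q$ matrices $S_v$ and the $q$ numbers of positive pivots in $D_v$. We discard runs that cease to be regular, and we store each reachable state with one choice of entries leading to it.

An entry $a'_{uv}$ with $u\in\{v\}\cup B_v$ is read only at $v$. Hence the choices in the subtrees of different children are independent, and the rest of the computation depends on them only through their states. We compute all possible sums of the children's states, adding one child at a time. Then we try all values of the at most $w+1$ entries read at $v$. Each entry of a partial sum is a multiple of $\eta$ of modulus at most $9n/\rho$. So all tables, and the total work, have size $(n/\eps)^{O(qw^2)}$. We list the matrices stored at the root.

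Let $A\in\iA$. Choose $A'\in\iA_\eta$ with $\|A-A'\|\leq n\eta$, and choose shifts making its $q$ runs regular. Let $c$ be the resulting numbers of positive pivots. Some listed matrix has regular runs with the same shifts and the same $c$. Since $n\eta+\rho/2\leq\delta/2$, formula \eqref{eqPiv} and Weyl's inequality show that $c$ is a count vector of both $A$ and this listed matrix.
\end{proof}

\begin{theorem}\label{thmGen}
If the pattern of $\iA$ has treewidth at most $w$, then an $\eps$-sample for any $r$ indices can be computed in
$$
(n/\eps)^{O(w^2\min\{r,\,1/\eps\})}
$$
operations.
\end{theorem}

\begin{proof}
For $A\in\iA$ and $k$ in $K$, choose $\mu^-,\mu^+\in\mathcal{G}$ within $2\delta$ of $\lambda_k(A)$ such that $\mu^-+\delta<\lambda_k(A)\leq\mu^+-\delta$. Suppose that both are among the thresholds, and that $A'$ shares a count vector with $A$. Then
$$
N(A',\mu^--\delta)\geq N(A,\mu^-+\delta)\geq k>N(A,\mu^+-\delta)\geq N(A',\mu^++\delta).
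$$
Thus $|\lambda_k(A')-\lambda_k(A)|\leq3\delta\leq\eps$. It therefore suffices to apply Proposition~\ref{propCount} either to every $2r$-tuple from $\mathcal{G}$, or once to the whole of $\mathcal{G}$.
\end{proof}

\begin{remark}
Let $f$ be a function of the spectrum that is $1$-Lipschitz in the maximum norm. A sample for $K=(1,\dots,n)$ gives the range of $f$ over $\iA$ within $\eps$. Taking for $f$ the distance from a prescribed spectrum, we get a polynomial-time approximation scheme for the inverse eigenvalue problem with entrywise bounds, on patterns of bounded treewidth.
\end{remark}

\section{Optimality of the exponent}

The states above hold $r$ Schur complements, up to a factor of two, and each has about $w^2$ entries. We show that this much information is needed. The exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c_0\nu})$ \cite{IPZ}.

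\begin{theorem}\label{thmLow}
There is an absolute constant $c>0$ such that the following holds for every fixed $r,w\geq1$ with $r\geq3$ or $w\geq5$, for $r$ indices and interval matrices of bandwidth $w$.
\begin{enumerate}[(i)]
\item
It is NP-hard to decide whether $\Lambda_K(\iA)$ meets a given rational box.
\item
Under ETH, the location problem cannot be solved in time $\eps^{-crw^2}$ times a polynomial in the input size.
\end{enumerate}
For $w=1$, this is true even if all subdiagonal entries equal one real number.
\end{theorem}

In the rest of this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$ and $w$. We postpone the scaling of the matrices to the end.

\paragraph{Transfer matrices}
A \emph{strip} is a block tridiagonal matrix with off-diagonal blocks $I_d$ and symmetric diagonal blocks $V_1,\dots,V_\ell$, called layers. Define the symplectic matrices
$$
T(B)\coloneqq\begin{pmatrix}B&-I\\I&0\end{pmatrix},\quad
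U(B)\coloneqq\begin{pmatrix}I&B\\0&I\end{pmatrix},\quad
G(P)\coloneqq\begin{pmatrix}P&0\\0&P^{-T}\end{pmatrix},
$$
where $B$ is symmetric and $P$ is nonsingular. The \emph{transfer matrix} of the strip at $\mu$ is $T(V_\ell-\mu I)\cdots T(V_1-\mu I)$.

Let $X$ and $Y$ be the upper and lower blocks of its first block column. Shift the strip by $-\mu I$. Then $\det Y$ is the determinant of the submatrix formed by the first $\ell-1$ layers. If it is nonzero, the Schur complement of that submatrix is $XY^{-1}$. For generic $\mu$, both facts follow from the pivot recurrence $D_i=V_i-\mu I-D_{i-1}^{-1}$, and in general they follow by continuity.

From now on put
$$
\theta_j\coloneqq\frac{\pi j}{2r+2},\quad \mu_j\coloneqq2\cos\theta_j,\quad R_j\coloneqq T(-\mu_jI),\quad j=1,\dots,r.
$$
The next proof uses a Lie algebra argument of the kind known from the theory of random operators on strips \cite{GM}.

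\begin{proposition}\label{propCtrl}
For every compact set $\mathcal{C}\subseteq\Sp(2d,\R)^r$ there is $\ell$ with the following property. For each $(g_1,\dots,g_r)\in\mathcal{C}$, some nonempty strip with at most $\ell$ layers and entries in $[-\ell,\ell]$ has transfer matrix $g_j$ at $\mu_j$ for every $j$.
\end{proposition}

\begin{proof}
The tuples realized by nonempty strips form a semigroup generated by the tuples $(U(V)R_j)_j$. It contains $R=(R_j)_j$, which has finite order. So it contains $R^{-1}$ and all $(U(V))_j$, and it is a group. In particular, it contains the one-parameter subgroups $s\mapsto(R_j^iU(sV)R_j^{-i})_j$, $i\in\Z$. Let $\mathfrak{h}$ be the Lie algebra generated by their tangent vectors. It is invariant under conjugation by $R$, and it contains $(e\otimes V)_j$ for every symmetric $V$, where $e=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$.

We have $R_j=Q_j\otimes I$, where $Q_j$ is similar to a plane rotation. Conjugation by $Q_j$ on $\mathfrak{sl}_2$ has a fixed line and an invariant plane $\mathfrak{p}_j$ with eigenvalues $\exp(\pm2\mathrm{i}\theta_j)$. The fixed line contains no nonzero nilpotent matrix, so $e$ has a nonzero component in $\mathfrak{p}_j$. The $2r$ numbers $\exp(\pm2\mathrm{i}\theta_j)$ are distinct and nonreal. Applying real polynomials in the conjugation by $R$, we see that $\mathfrak{h}$ contains $\mathfrak{p}_j\otimes V$ placed in the $j$th factor alone.

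The plane $\mathfrak{p}_j$ is conjugate to the plane of traceless symmetric matrices, which generates $\mathfrak{sl}_2$. Since $[x\otimes I,y\otimes V]=[x,y]\otimes V$, we get all of $\mathfrak{sl}_2\otimes V$ in the $j$th factor. The brackets $[e\otimes V,e^T\otimes V']=\diag(VV',-V'V)$ span the remaining, block diagonal, part of $\mathfrak{sp}(2d,\R)$. So $\mathfrak{h}$ is the whole Lie algebra. One-parameter subgroups whose tangent vectors generate the Lie algebra of a connected Lie group generate that group. Hence every tuple is realized.

The set $\mathcal{P}_\ell$ of tuples realized within the bound $\ell$ is compact. By Baire's theorem, some $\mathcal{P}_\ell$ has an interior point. Finitely many translates $g\mathcal{P}_\ell$ cover $\mathcal{C}$, and each of them lies in some $\mathcal{P}_{\ell'}$.
\end{proof}

The tuples used below are given by boundedly many arithmetic operations and square roots applied to rationals and the $\mu_j$. Finding their strips amounts to solving polynomial systems of bounded degree in boundedly many real unknowns. An exact solution can thus be approximated to any number of bits in polynomial time \cite{BPR}.

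We also need a perturbation bound. Suppose that all products of consecutive matrices from $M_1,\dots,M_\ell$ have norm at most $\kappa\geq1$, that $\|M_i'-M_i\|\leq\xi$, and that $\ell\kappa\xi\leq1$. Expanding the product gives
\begin{align}\label{eqPert}
\|M'_\ell\cdots M'_1-M_\ell\cdots M_1\|\leq\kappa\big((1+\kappa\xi)^\ell-1\big)\leq2\ell\kappa^2\xi.
\end{align}

\paragraph{Programs}
A \emph{program} of size $m$ is a sequence of $O(m)$ instructions. Each instruction is an $r$-tuple of symplectic matrices of one of the following types:
\begin{enumerate}[(a)]
\item a fixed tuple of matrices of norm $O(1)$;
\item for $d=1$, the tuple $(U(s_jt))_j$ with fixed $s_j\in[\frac12,2]$;
\item for $d\geq3$, the tuple $(U(y_jy_j^T))_j$, where $y_j=(u_j+tv_j,1,t)\in\R^d$ and $u_j,v_j\in\R^{d-2}$ are fixed vectors of norm at most one.
\end{enumerate}
Each instruction of type (b) or (c) has its own parameter $t\in[-1,1]$. We write $t$ also for the vector of all parameters.

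Apply the $j$th components of the instructions successively to the block column $\binom{0}{I}$, and let $\binom{X_j}{Y_j}$ be the result. The \emph{output} $Z_j(t)$ is $X_jY_j^{-1}$, with the last two rows and columns deleted if $d\geq3$. In other words, the program acts on $r$ symmetric matrices, initially zero, by linear fractional maps, and $U(B)$ adds $B$. We call the program \emph{tame} if, for all $t$ and $j$, every product of consecutive instructions has norm $O(m)$ and $\|Y_j^{-1}\|\leq2$.

\begin{proposition}\label{propProg}
For a tame program and $0<\gamma<1$ there are an interval matrix $\{A(t)\}$ of size $O(m)$ with real entries $O(1)$, indices $k_1,\dots,k_r$ and a number $\gamma'=\Omega(\gamma/m^4)$ such that, for all $t$ and $j$,
\begin{align*}
\lambda_{\min}(Z_j(t))=0\ &\Rightarrow\ \lambda_{k_j}(A(t))=\mu_j,\\
|\lambda_{\min}(Z_j(t))|\geq\gamma\ &\Rightarrow\ |\lambda_{k_j}(A(t))-\mu_j|>\gamma'.
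\end{align*}
For $d=1$ the matrix is tridiagonal with unit subdiagonal. For $d\geq3$ it has bandwidth $d+1$.
\end{proposition}

\begin{proof}
We concatenate strips supplied by Proposition~\ref{propCtrl}. The first one realizes $T(0)$ at every $\mu_j$, and so maps $\binom{I}{0}$ to $\binom{0}{I}$. An instruction of type (a) takes one strip. For the other types we use
$$
U(P_jBP_j^T)=G(P_j)\cdot T(B-\mu_jI)\cdot R_j^{-1}G(P_j)^{-1}.
$$
The outer factors are realized by fixed strips, and the middle factor by one layer.

For type (b), this layer is the diagonal entry $B=t$, and $P_j=\sqrt{s_j}$. For type (c), take a zero layer and insert an extra vertex right after it. The vertex has diagonal entry $-3$ and is joined to the layer by the vector $z=e_{d-1}+te_d$. Eliminating it from $A(t)-\mu I$ turns the layer into $B=zz^T/(3+\mu)$. We take $P_j=\sqrt{3+\mu_j}\,(I+u_je_{d-1}^T+v_je_d^T)$, with $u_j,v_j$ padded by zeros. Then $P_jBP_j^T=y_jy_j^T$ at $\mu=\mu_j$. Finally, if $d\geq3$, delete the last two vertices of the last layer. Each parameter occupies one entry up to symmetry, and the bandwidth is as stated.

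Let $H(t)$ be $A(t)$ without its last layer. At $\mu=\mu_j$, the first block column of the total transfer matrix is $\binom{X_j}{Y_j}$. So the Schur complement $Z(t,\mu)$ of $H(t)-\mu I$ in $A(t)-\mu I$ satisfies $Z(t,\mu_j)=Z_j(t)$. By tameness and \eqref{eqPert}, a small change of $\mu$ changes $X_j$ and $Y_j$ by $O(m^3|\mu-\mu_j|)$, and $X_jY_j^{-1}$ by $O(m^4|\mu-\mu_j|)$. Hence there is $\gamma'=\Omega(\gamma/m^4)$ such that, for all $t$ and $|\mu-\mu_j|\leq\gamma'$, the matrix $H(t)-\mu I$ is nonsingular and $\|Z(t,\mu)-Z_j(t)\|\leq\gamma/2$.

This set of pairs $(t,\mu)$ is connected, so $N(H(t),\mu)$ is constant on it. Let $k_j$ be this constant plus the size of the last layer. By additivity of inertia, $\lambda_{k_j}(A(t))-\mu$ has the same sign as $\lambda_{\min}(Z(t,\mu))$. Both implications follow.
\end{proof}

\paragraph{The source problem}
We reduce from systems of linear equations in $\nu$ unknowns $x_i\in\{\pm1\}$ of the following form. Each equation has at most three unknowns, coefficients $\pm1$ and right-hand side $0$ or $-1$. Each unknown occurs in one, two or three equations.

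A 1-in-3 clause reads $\pm x\pm y\pm z=-1$, and frequent unknowns can be replaced by chains of copies. The reduction from 3-SAT to 1-in-3 SAT \cite{Sch} has linear size. So the problem is NP-hard. By the sparsification lemma \cite{IPZ}, ETH excludes time $O(2^{c_1\nu})$ for it, for some absolute $c_1>0$.

As in lower bounds for integer programming \cite{FPRS}, we pack equations as digits. A \emph{register} is a group of at most $L$ equations, and we replace it by their sum with weights $8^{-1},\dots,8^{-L}$. Put $M\coloneqq8^L$. At a sign vector, the original residuals are integers of modulus at most $4$. So the residual of a register is a multiple of $1/M$, and it vanishes only if all its equations hold. Its coefficients and right-hand side have moduli at most $1/7$.

We say that a program \emph{has gap $\gamma$} for the system if the following two conditions hold. If the system is solvable, then all $Z_j(t)$ vanish for some $t$. If it is not, then for every $t$ some $j$ has $|\lambda_{\min}(Z_j(t))|\geq\gamma$.

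\begin{proposition}\label{propTri}
Let $r\geq3$ and $L=\lceil3\nu/(r-2)\rceil$. There is a tame program with $d=1$, size $m=\nu$ and gap $\Omega(m^{-14}M^{-2})$.
\end{proposition}

\begin{proof}
Pack the equations into registers $\sum_ic_{ij}x_i=c_{0j}$, $j=3,\dots,r$. The first two outputs will force the parameters to be nearly $\pm1$. Put $\beta\coloneqq1/(36m^2)$, let $0<\alpha\leq\beta$, and define
$$
\varphi(z)\coloneqq\frac{z-\alpha}{1-\alpha z}=z+\frac{\alpha(z^2-1)}{1-\alpha z},\qquad
\psi(z)\coloneqq\frac{z}{1+\beta z}=z-\frac{\beta z^2}{1+\beta z}.
$$
For $i=1,\dots,m$ the program performs four instructions:
\begin{enumerate}[1.]
\item add $t_i$ to $Z_1$ and $Z_2$, and add $(1+c_{ij})t_i$ to $Z_j$ for $j\geq3$;
\item apply $\varphi$ to $Z_2$;
\item add a new parameter $t_i'$ to every $Z_j$;
\item apply $\psi$ to $Z_2$.
\end{enumerate}
At the end it subtracts $c_{0j}$ from $Z_j$ for $j\geq3$.

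For $|z|\leq3m$, both denominators are within $1/(12m)$ of $1$, and both maps move $z$ by less than $\frac12$. So $Z_2$ never leaves $[-3m,3m]$. We represent $\varphi$ and $\psi$ by the matrices $(1-\alpha^2)^{-1/2}\left(\begin{smallmatrix}1&-\alpha\\-\alpha&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\ \beta&1\end{smallmatrix}\right)$. Then $Y_2\geq(1-1/(12m))^{2m}\geq\frac12$, while $Y_j=1$ for $j\neq2$. Both matrices are within $2\beta$ of $I$. So \eqref{eqPert}, with $\ell\leq4m$ and $\kappa=3m$, bounds all partial products for $j=2$ by $O(m)$. The other components only use translations. Thus the program is tame.

The map $\varphi$ fixes $\pm1$ and $\psi$ fixes $0$. So if $x$ solves the system, then $t_i=x_i$, $t_i'=-x_i$ makes all outputs zero.

Conversely, suppose $|Z_j|<\alpha^2/2$ for all $j$. Let $p_i$ and $q_i$ be the arguments of $\varphi$ and $\psi$ in round $i$, and let $Q\coloneqq\max_i|q_i|\leq3m$. We have
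\begin{align}\label{eqBudget}
Z_2-Z_1=\sum_{i=1}^m\frac{\alpha(p_i^2-1)}{1-\alpha p_i}-\sum_{i=1}^m\frac{\beta q_i^2}{1+\beta q_i}.
\end{align}
Since $p_i=t_i+\psi(q_{i-1})$ with $q_0=0$, we get $|p_i-t_i|\leq2Q$ and $p_i^2-1\leq4Q+4Q^2\leq16mQ$. The positive terms in \eqref{eqBudget} therefore sum to at most $32m^2\alpha Q$. So each negative term has modulus at most $32m^2\alpha Q+\alpha^2$.

Applied to the second sum, this gives $\beta Q^2/2\leq32m^2\alpha Q+\alpha^2$, whence $Q=O(m^4\alpha)$. Applied to the first sum, it gives $1-p_i^2\leq O(m^6\alpha)$. Consequently $1-|t_i|=O(m^6\alpha)$. Now $Z_j-Z_1=\sum_ic_{ij}t_i-c_{0j}$ for $j\geq3$, so every register has residual $O(m^7\alpha)$ at $x_i=\sgn t_i$. Take $\alpha=1/(Cm^7M)$ with a large constant $C$. Then these residuals are less than $1/M$ in modulus, and $x$ is a solution.
\end{proof}

In a wider band, every entry of an $h\times h$ block of $Z_j$ can serve as a register. One parameter, however, contributes only a rank-one matrix to this block, so the equations have to be placed with care.

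\begin{proposition}\label{propWide}
Let $r\geq1$, $w\geq5$ and $h=\lfloor(w-3)/2\rfloor$. For some $L\leq12\nu/(rh^2)+O(1)$ there is a tame program with $d=2h+2$, size $m\leq4\nu$ and gap $1/(3mM^3)$.
\end{proposition}

\begin{proof}
The registers are indexed by $(a,b,j)\in\{1,\dots,h\}^2\times\{1,\dots,r\}$. Assign to each unknown $x$ a row $a(x)$, using each row at most $\lceil\nu/h\rceil$ times. The \emph{type} of an equation is the set of rows of its unknowns, so there are at most $h^3$ types. Distribute the equations $f$ of each type as evenly as possible among the $hr$ pairs $(b(f),j(f))$.

For each occurrence of $x$ in $f$, introduce a copy $x_f$ and put the equation $x-x_f=0$ into the register $(a(x),b(f),j(f))$. Rewrite $f$ in terms of its copies and put it into one of these same registers. The new system is solvable exactly when the old one is. It has $m\leq4\nu$ unknowns, and each register holds at most
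$$
4\left(\frac{3\lceil\nu/h\rceil}{hr}+h^3\right)
$$
equations. We take the integer part of this number as $L$.

An original unknown occurs in one row only, and a copy occurs in one column only. So the registers with third index $j$ form a matrix equation
$$
W_j(x)\coloneqq\sum_{i=1}^mx_iu_{ij}v_{ij}^T-C_j=0,\qquad u_{ij},v_{ij}\in\R^h.
$$
Here $u_{ij}$ is a coordinate vector for an original unknown, $v_{ij}$ is a coordinate vector for a copy, and the other vector holds the coefficients. All these vectors have norm at most one. For each $i$, some $j$ has $\|v_{ij}\|\geq1/M$.

For each $i$, use an instruction of type (c) with the vectors $(u_{ij},0)$ and $(0,v_{ij})$. Follow it by the subtraction of $\diag(u_{ij}u_{ij}^T,v_{ij}v_{ij}^T,0,0)$. At the end subtract $C_j$ and $C_j^T$ in the off-diagonal blocks. All instructions are translations of norm $O(1)$, so the program is tame. Its outputs are
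$$
Z_j(t)=\begin{pmatrix}0&W_j(t)\\W_j(t)^T&-\sum_i(1-t_i^2)v_{ij}v_{ij}^T\end{pmatrix}.
$$
They vanish at a solution.

Conversely, let $Z_j(t)+\gamma I$ be positive semidefinite for all $j$, where $\gamma=1/(3mM^3)$. The lower right blocks give $1-t_i^2\leq\gamma M^2$ for all $i$. The principal minors of size two show that all entries of $W_j(t)$ have moduli at most $\gamma$. So the entries of $W_j(\sgn t)$ have moduli at most $\gamma+m\gamma M^2<1/M$, and $\sgn t$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLow}]
If $w\geq5$, use Proposition~\ref{propWide}, where $h\geq w/6$ and $d+1\leq w$. Otherwise $w\leq4$ and $r\geq3$, and we use Proposition~\ref{propTri}. In both cases $L\leq432\nu/(rw^2)+O(1)$. Proposition~\ref{propProg} gives an interval matrix of bandwidth $w$ and size $O(\nu)$, and a rational $\gamma'=\Omega(\nu^{-18}M^{-3})$.

Replace the fixed entries of the layers by rationals, changing the matrix by at most $\gamma'/10$ in norm. Choose rationals $y_j$ within $\gamma'/10$ of $\mu_j$. The indices $k_j$ can be computed from these approximations, because $H(0)$ has no eigenvalue within $\gamma'$ of $\mu_j$. The whole construction takes time polynomial in $\nu$.

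If the system is solvable, then $y$ is within $\gamma'/5$ of the joint range. Otherwise its distance is at least $4\gamma'/5$. After dividing by a constant to normalize the matrix, we have an instance of the location problem. The box with centre $y$ and radius $\eps$ proves (i).

Moreover, $1/\eps=O(\nu^{18}2^{9L})$. An algorithm as in (ii) would thus solve the system in time $2^{9\cdot432\,c\nu}$ times a polynomial in $\nu$. This contradicts ETH if $9\cdot432\,c<c_1$.
\end{proof}

\begin{remark}
For $r=1$ the joint range is an interval. So, under ETH, the order $w^2$ of the exponent in Theorem~\ref{thmBand} is optimal too. Since $r$ is arbitrary, ETH also excludes a fully polynomial scheme for the whole spectrum of a tridiagonal interval matrix.
\end{remark}

\section{Special case of planar patterns}

\begin{theorem}\label{thmPlanar}
There is a constant $\eps_0>0$ such that, given $\iA$ and $k$, approximating $\olam_k$ within $\eps_0$ is NP-hard, even for planar patterns of bounded degree and $\|A\|\leq1$ for all $A\in\iA$.
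\end{theorem}

\begin{proof}
By Moore and Robson \cite{MR}, it is NP-complete to decide whether equations $\sum_{x\in f}t_x=-1$, each with three unknowns, have a solution in $\pm1$, even if their incidence graph is cubic and planar. Say that a family of symmetric matrices with an index $k$ has a \emph{constant gap} if $\max\lambda_k\geq0$ for solvable systems and $\max\lambda_k\leq-\gamma$ for the others, where $\gamma>0$ is absolute.

We use the following observation repeatedly. Let $S(t)$ be the Schur complement of a fixed block $B_0$ in $B(t)$, and let $\|B(t)\|$ and $\|B_0^{-1}\|$ be bounded by absolute constants. Then $B(t)=P^T\diag(B_0,S(t))P$, where $P$ and $P^{-1}$ have bounded norms. By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ}, this congruence multiplies each eigenvalue by a factor between $\|P^{-1}\|^{-2}$ and $\|P\|^2$. So a constant gap for $S$ and $k$ gives a constant gap for $B$ and $k+N(B_0,0)$.

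Take coordinate vectors $a_x$ for the unknowns and $a_f,b_f$ for the equations. With parameters in $[-1,1]$, put
$$
y_x\coloneqq\sum_{f\ni x}b_f+t_xa_x,\qquad y_{xf}\coloneqq a_f-a_x+t_{xf}b_f\quad(x\in f).
$$
Each of these vectors has the form $y=u+tv$. Let
$$
Z(t)\coloneqq\sum_y(yy^T-uu^T-vv^T)+\sum_f(a_fb_f^T+b_fa_f^T).
$$
Its diagonal entries at $a_x$, $b_f$ and $a_f$ are $t_x^2-1$, $\sum_{x\in f}(t_{xf}^2-1)$ and $0$. Its only other nonzero entries are $t_x-t_{xf}$ and $1+\sum_{x\in f}t_{xf}$. A solution of the system gives $Z=0$.

If $\lambda_{\min}(Z(t))\geq-\frac15$, then all parameters are within $\frac15$ of $\pm1$, and all off-diagonal entries have moduli at most $\frac15$. The signs of the parameters then solve the system. So $Z$ has a constant gap for its last index.

Write $Z=YY^T-C$, where the $y$'s are the columns of $Y$ and $C$ is fixed. Then $Z$ is a Schur complement in
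$$
\begin{pmatrix}-I&Y^T\\Y&-C\end{pmatrix}.
$$
This is an interval matrix with bounded entries, bounded degree and a constant gap. Attach each of its vertices to an unknown or equation occurring in its subscript. Every node of the incidence graph receives boundedly many vertices, and adjacent vertices lie at nodes at distance at most two. Drawing each edge along the corresponding path, we get a drawing with boundedly many crossings per edge.

It remains to remove the crossings. An edge with entry $s$ can be replaced by a path with entries $1,-1,s$, whose two inner vertices have zero diagonal entries. Eliminating these two vertices restores the edge. Apply this to all edges a bounded number of times. We can then place the new vertices so that each edge is crossed at most once, and crossing edges have fixed entries and four distinct ends.

Let the edges $pp'$ and $qq'$ cross, with entries $s$ and $s'$. Delete them. Add a vertex at the crossing, with diagonal entry $-1$ and joined to the rest by the vector $z=se_p+e_{p'}+s'e_q+e_{q'}$. Eliminating this vertex adds $zz^T$. This restores $s$ and $s'$, and it creates fixed terms on the diagonal and on the cycle $pqp'q'$. We subtract those terms in advance. The crossing has thus been replaced by a wheel, whose rim can be drawn along the deleted edges.

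Doing this for all crossings at once gives a planar pattern. Degrees and entries remain bounded, and we have used the observation a bounded number of times. So the gap is still constant, also after normalization.
\end{proof}

\begin{corollary}
Let $\mathcal{F}$ be a minor-closed class of graphs. If its treewidth is bounded, then the eigenvalue sets of interval matrices with patterns in $\mathcal{F}$ admit a fully polynomial additive approximation scheme. Otherwise they admit no polynomial-time additive approximation scheme, unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
A minor-closed class of unbounded treewidth contains all planar graphs \cite{RS}. Apply Theorems~\ref{thmGen} and~\ref{thmPlanar}.
\end{proof}

\section{Example}

\begin{example}
When only the diagonal is uncertain, as in the tridiagonal instances of Theorem~\ref{thmLow}, each eigenvalue set is simply $[\lambda_k(\underline{A}),\lambda_k(\overline{A})]$. These sets may say little about the joint range. For
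$$
\iA=\begin{pmatrix}[-1,1]&1\\1&[-1,1]\end{pmatrix},
$$
left unscaled, they are $[0,2]$ and $[-2,0]$. This only gives $\lambda_1-\lambda_2\in[0,4]$. Write the diagonal entries as $s\pm u$ with $|s|+|u|\leq1$. The eigenvalues are $s\pm\sqrt{1+u^2}$, so
$$
\Lambda_{(1,2)}(\iA)=\big\{(s+g,s-g);\ |s|\leq1,\ 1\leq g\leq\sqrt{1+(1-|s|)^2}\big\}.
$$
This set is not convex, and the true range of $\lambda_1-\lambda_2$ is $[2,2\sqrt2]$.
\end{example}

\section{Conclusion}

For bounded bandwidth or treewidth, the eigenvalue sets and the joint ranges of boundedly many eigenvalues can be approximated in time polynomial in $n$ and $1/\eps$, together with matrices that nearly attain them. Under standard complexity assumptions, the order $rw^2$ of the exponent cannot be improved, and the scheme extends to no other minor-closed class. We made no attempt to optimize the constants in the exponents, and the algorithms as stated are mainly of theoretical interest. Theorem~\ref{thmLow} makes no claim when both $r\leq2$ and $w\leq4$. In particular, we do not know the complexity of the exact problem for two eigenvalues of a tridiagonal interval matrix.

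\end{document}
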